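# Conditioning of common Lyapunov functions and smoothed analysis of gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how long a gradient algorithm must search for a quadratic common Lyapunov function of $N\ge2$ linear systems of order $n$ before one may conclude that there is none. We show that if matrices of norm at most one receive independent Gaussian perturbations of size $\sigma\le1$, then with high probability every such function has condition number at most $n^{O(1)}\sigma^{-O(\ell)}$, where $\ell=\lceil\log n/\log N\rceil$. The order of the exponent of $\sigma$ in this bound is optimal. We deduce that the algorithm of Liberzon and Tempo decides existence for the perturbed family, with probability at least $1-p$, within $(n/p)^{O(1)}\sigma^{-O(\ell)}\log^2N$ correction steps. Similar bounds hold without randomness for families which retain such a function under all perturbations of a given size.

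## 1 Introduction

The standard way to certify that a linear system remains stable under arbitrary switching is to exhibit a quadratic function which decreases along all of its subsystems. The value of such a certificate depends on its condition number, which governs the guaranteed overshoot and the tolerance to modeling errors. This number can be exponentially large in the order of the system, even for triangular matrices.

Liberzon and Tempo [10], following the approach of [13], proposed to find quadratic common Lyapunov functions by gradient iterations that treat one subsystem at a time. They proved that for a finite family the iterations terminate whenever a solution exists. They also pointed out two unresolved issues. Their bound on the number of steps involves the unknown solution, and the method does not tell whether a solution exists. Later sequential algorithms [5, 12] have stopping rules, but a negative answer means only that the solution set is small within a region fixed in advance. What is missing is a bound on the solution in terms of the data.

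We look for such a bound in the spirit of smoothed analysis [16], in which arbitrary data are subjected to a small random perturbation. Results of this kind are known for the perceptron algorithm [3] and for semidefinite feasibility [19]. There the noise is added to the coefficients of the inequalities, whereas here it must enter through the system matrices. For a single matrix, noise makes the eigenvector basis well conditioned [1, 8], and the Kreiss matrix theorem bounds the overshoot in terms of the distance to instability [18]. Both results rely on spectral theory, which is not available for noncommuting families. For such families the overshoot can be bounded through a measure of irreducibility [9], but that measure must itself be estimated.

Our main result is that noise in as few as two subsystems controls all quadratic common Lyapunov functions of the family. If $m\ge2$ matrices of norm at most one are perturbed by Gaussian noise of size $\sigma$, then with high probability all these functions have condition number at most $n^{O(1)}\sigma^{-O(\ell)}$, where $\ell=\lceil\log n/\log m\rceil$. This is polynomial in $n$ for each fixed $\sigma$. It is polynomial in both $n$ and $1/\sigma$ when $m$ is at least a fixed power of $n$, which is the regime of large families that motivated [10]. We show that the order of the exponent $\ell$ cannot be improved.

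When all the matrices are perturbed, we obtain an a priori bound on the number of gradient steps, which turns the algorithm of [10] into an existence test that is correct with high probability. Finally, we remove the randomness and prove a Kreiss-type theorem for switched systems: if stability survives all small constant perturbations of the matrices, then the overshoot obeys a similar bound.

## 2 Problem formulation and notation

Let $n\ge2$ and let $\mathcal A$ be a compact set of real $n\times n$ matrices, not necessarily Hurwitz. Inequalities between symmetric matrices refer to the semidefinite order. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. The letter $C$ denotes absolute constants, which may differ between formulas.

A matrix $P>0$ is a *Lyapunov matrix for $\mathcal A$ with rate $\lambda\in\mathbb R$* if

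$$PA+A^TP\le-2\lambda P\qquad\forall A\in\mathcal A. \tag{1}$$

When no rate is mentioned, we mean $\lambda=0$. A *quadratic common Lyapunov function* is a function $x^TPx$ for which the rate can be taken positive. Thus one exists if and only if the supremum $\lambda^*(\mathcal A)$ of all attainable rates is positive. The condition number of $P$ is $\kappa(P):=\lambda_{\max}(P)/\lambda_{\min}(P)$.

A *transition matrix of duration $t$* is a product $e^{t_kB_k}\cdots e^{t_1B_1}$ with $B_j\in\mathcal A$, $t_j\ge0$ and $\sum t_j=t$. The *overshoot* $\Gamma(\mathcal A)$ is the supremum of the norms of all transition matrices. It is finite exactly when the system is uniformly stable under arbitrary switching. Every Lyapunov matrix satisfies $\kappa(P)\ge\Gamma(\mathcal A)^2$.

Our model of perturbed data is

$$A_i=\bar A_i+\sigma G_i,\qquad i=1,\dots,m, \tag{2}$$

where $m\ge2$, $0<\sigma\le1$, and the $\bar A_i$ are arbitrary fixed real matrices with $\|\bar A_i\|\le1$. All entries of the $G_i$ are independent Gaussian variables with mean zero and variance $1/n$. The perturbations have norm of order $\sigma$, since by [7]

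$$\operatorname{Prob}\{\|G_i\|>2+s\}\le e^{-ns^2/2}\qquad\forall s\ge0. \tag{3}$$

We put $\ell(m):=\lceil\log n/\log m\rceil$. Note that $\ell(m)=\ell(\min\{m,n\})\le n$, and that

$$2^{\ell(m)}\le m^{\ell(m)}\le n^2\qquad\text{if } 2\le m\le n. \tag{4}$$

## 3 The gradient algorithm and a stopping rule

We recall the algorithm of [10], fixing its free normalizations. Let $f$ be a convex functional on symmetric matrices such that $f(R)\le0$ if and only if $R\le0$; an example is $f=\lambda_{\max}$. Define

$$v(P,A):=f(PA+A^TP+I),$$

and let $\mathcal L$ be the set of symmetric $P$ with $v(P,A)\le0$ for all $A\in\mathcal A$.

Fix $0\le\alpha\le1$ and start from $P_0=0$. At step $k$ a matrix $A\in\mathcal A$ is selected according to some schedule. If $v(P_k,A)\le0$, then $P_{k+1}=P_k$. Otherwise we execute the *correction step*

$$P_{k+1}=P_k-\mu_kD_k,\qquad \mu_k:=\frac{\alpha v(P_k,A)+\|D_k\|_F}{\|D_k\|_F^2}, \tag{5}$$

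where $D_k$ is a subgradient of $v(\cdot,A)$ at $P_k$. If $D_k=0$, then $\mathcal L$ is empty and we stop.

The following estimate comes from the convergence proof in [10].

**Lemma 1** *Suppose that $\|A\|\le M$ for all $A\in\mathcal A$ and that $P$ is a Lyapunov matrix with rate $\lambda>0$. Then, for every schedule, the number of correction steps is at most $n(1+M)^2\kappa(P)^2/\lambda^2$.*

PROOF. Normalize $P$ so that $\lambda_{\min}(P)=1$, and let $P^*:=(1+M)P/\lambda$. By (1), the Frobenius ball of radius one around $P^*$ lies in $\mathcal L$. At a correction step, the subgradient inequality at the point $P^*+D_k/\|D_k\|_F$ gives

$$\operatorname{tr}D_k(P_k-P^*)\ge v(P_k,A)+\|D_k\|_F\ge\mu_k\|D_k\|_F^2.$$

Hence $\|P_k-P^*\|_F^2$ decreases by at least $\mu_k^2\|D_k\|_F^2\ge1$. Its initial value $\|P^*\|_F^2$ does not exceed the stated bound. □

For a finite family $A_1,\dots,A_N$ and an integer $T$, we define the *test with budget $T$* as follows. Run the algorithm with the cyclic schedule until $N$ consecutive steps pass without a correction, a zero subgradient is met, or $T+1$ corrections have been made. Answer "yes" if the first of these events occurs and the current matrix $P_k$ is positive definite. Otherwise answer "no".

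The test takes at most $N(T+1)$ steps. A positive answer is always correct and comes with the certificate $P_k$. If a quadratic common Lyapunov function exists, then the $A_i$ are Hurwitz, so all elements of $\mathcal L$ are positive definite. In that case the answer is positive as soon as $T$ is at least the bound of Lemma 1. To choose $T$, we therefore need to estimate $\kappa(P)$ and $\lambda$.

## 4 Expanding families

A large gap in the spectrum of a Lyapunov matrix forces a certain block of each system matrix to be small. Arguments of this type are familiar in the study of the joint spectral radius; cf. [4].

**Lemma 2** *Let $P>0$ have eigenvalues $p_1\le\dots\le p_n$, with a corresponding orthonormal eigenbasis. For $i<j$, let $V$ be spanned by the eigenvectors numbered $1,\dots,i$ and $U$ by those numbered $j,\dots,n$. Put $r:=p_i/p_j$.*

*(a) If $PA+A^TP\le0$, then $\|\Pi_UA\Pi_V\|\le3\|A\|r^{1/2}$.*

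*(b) If $\|P^{1/2}e^{tA}P^{-1/2}\|\le\sqrt n$ for all $t\ge0$, then $\|\Pi_UA\Pi_V\|\le7\|A\|(nr)^{1/4}$.*

PROOF. Let $x\in V$ and $y\in U$ be unit vectors.

(a) Put $H:=-(PA+A^TP)\ge0$ and $u:=P^{-1}y$. Since $|Px|\le p_i$ and $|u|\le1/p_j$, we have $x^THx\le2\|A\|p_i$ and $u^THu\le2\|A\|/p_j$. The Cauchy–Schwarz inequality gives $|u^THx|\le2\|A\|r^{1/2}$. Now

$$y^TAx=-u^THx-u^TA^TPx,$$

and the last term is at most $\|A\|r\le\|A\|r^{1/2}$ in absolute value.

(b) By rescaling time, we may assume $\|A\|=1/5$. Then $\|I-e^A\|\le1/4$ and $A=-\sum_{k\ge1}(I-e^A)^k/k$. The hypothesis gives $|y^Te^{tA}x|\le(nr)^{1/2}$ for all $t\ge0$. Using the binomial formula, we obtain

$$|y^T(I-e^A)^kx|\le\min\{4^{-k},\,2^k(nr)^{1/2}\}\le2^{-k/2}(nr)^{1/4}.$$

The claim follows because $\sum_{k\ge1}2^{-k/2}/k<7/5$. □

If a family has no almost invariant subspaces, Lemma 2 bounds each ratio $p_{i+1}/p_i$, but the resulting bound on $\kappa(P)$ is exponential in $n$. To compare distant eigenvalues in one step, we need a stronger property.

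Fix $m\ge2$. We call a pair of mutually orthogonal subspaces $V,U$, of dimensions $a,b\ge1$, *admissible* if

$$n-a-b\le\frac m8\min\{a,b\}. \tag{6}$$

For $0<\rho\le1$, we call the matrices $A_1,\dots,A_m$ *$\rho$-expanding* if every admissible pair satisfies

$$\max_i\|\Pi_UA_i\Pi_V\|>\rho\max_i\|A_i\|.$$

This is a quantitative form of dimension expansion [11]. It is invariant under scaling, and it is an open condition because the set of admissible pairs is compact.

**Lemma 3** *Suppose that $\mathcal A$ contains $\rho$-expanding matrices $A_1,\dots,A_m$, and let $\ell=\ell(m)$. Then every Lyapunov matrix for $\mathcal A$ satisfies $\kappa(P)\le(3/\rho)^{18\ell}$. Moreover, if $\Gamma(\mathcal A)$ is finite, then $\Gamma(\mathcal A)\le n^{5\ell}(7/\rho)^{18\ell}$.*

PROOF. Call a pair of indices $i<j$ a *move* if

$$j-i-1\le\frac m8\min\{i,\,n+1-j\}.$$

For a move, the subspaces in Lemma 2 are admissible, so part (a) gives $p_j/p_i\le(3/\rho)^2$. It suffices to show that $1$ can be joined to $n$ by at most $9\ell$ moves.

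Let $n_1:=\lceil n/2\rceil$. From any $i<n_1$ there is a move to $\min\{n_1,\,i+1+\lfloor mi/8\rfloor\}$. It either reaches $n_1$ or multiplies the index by at least $1+m/8$. Since

$$(1+m/8)^4\ge1+\frac m2+\frac{3m^2}{32}\ge m$$

and $m^\ell\ge n$, at most $4\ell$ moves lead from $1$ to $n_1$. The reflection $i\mapsto n+1-i$ takes moves to moves, so at most $4\ell$ moves lead from $n+1-n_1$ to $n$. The indices $n_1$ and $n+1-n_1$ are equal or consecutive, so at most one further move is needed. This proves the first claim.

Now let $\Gamma(\mathcal A)<\infty$. The formula $|x|_*:=\sup_\Phi|\Phi x|$, where $\Phi$ ranges over the transition matrices, defines a norm which no transition matrix increases. By John's ellipsoid theorem, there is a matrix $P>0$ such that

$$|P^{1/2}x|\le|x|_*\le\sqrt n\,|P^{1/2}x|\qquad\forall x.$$

Hence $\|P^{1/2}\Phi P^{-1/2}\|\le\sqrt n$ for all $\Phi$, and so $\Gamma(\mathcal A)^2\le n\kappa(P)$. Lemma 2(b) gives $p_j/p_i\le n(7/\rho)^4$ for each move. Multiplying these bounds proves the second claim. □

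Generic matrices are known to be dimension expanders [14]. We need a quantitative version that holds near arbitrary given matrices.

**Lemma 4** *There is an absolute constant $0<c\le1$ such that, for $2\le m\le n$ and $0<\tau\le1/2$, the matrices (2) are $\rho$-expanding with*

$$\rho:=c\,\sigma^4\tau^{28}/m^2 \tag{7}$$

*with probability at least $1-\tau^n$.*

PROOF. We use the following result of Szarek [17]. There is an absolute constant $c_0\ge1$ such that, for $0<\rho\le1$, the orthogonal projections of rank $k$ in $\mathbb R^n$ have a $\rho$-net in the spectral norm with at most $(c_0/\rho)^{k(n-k)}$ elements. We take $c:=36^{-4}c_0^{-3}$.

Let $M:=3/\tau$. By (3) with $s=1/\tau$, the probability that some $\|A_i\|$ exceeds $M$ is at most

$$me^{-n/(2\tau^2)}\le m\tau^{2n}\le\tau^n/2.$$

Fix dimensions $a,b$ satisfying (6). Then $n\le2m\max\{a,b\}$. Choose a $\rho$-net of $a$-dimensional subspaces $V'$, and for each $V'$ a $\rho$-net of $b$-dimensional subspaces $U'$ of $(V')^\perp$. The number of pairs $(V',U')$ is at most $(c_0/\rho)^{3mab/4}$, because

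$$a(n-a)+b(n-a-b)=ab+(a+b)(n-a-b)\le ab+\frac{mab}4\le\frac{3mab}4.$$

These pairs approximate every orthogonal pair $(V,U)$ of dimensions $a,b$. Indeed, choose $V'$ with $\|\Pi_V-\Pi_{V'}\|\le\rho$. The subspace $(I-\Pi_{V'})U$ of $(V')^\perp$ has dimension $b$, and each unit vector of $U$ lies within distance $\rho$ of it. Its projection therefore differs from $\Pi_U$ by at most $\rho$, so we can choose $U'$ with $\|\Pi_U-\Pi_{U'}\|\le2\rho$. Consequently, if all $\|A_i\|\le M$ and the expansion inequality fails for $(V,U)$, then some pair in the net satisfies

$$\|\Pi_{U'}A_i\Pi_{V'}\|\le s:=4\rho M,\qquad i=1,\dots,m. \tag{8}$$

Fix $(V',U')$. In orthonormal bases, the blocks in (8) are independent $b\times a$ matrices with independent Gaussian entries of variance $\sigma^2/n$. Whatever their means, each has density at most $(n/(2\pi\sigma^2))^{ab/2}$. A block of spectral norm at most $s$ has Frobenius norm at most $s\sqrt{\min\{a,b\}}$, and the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Thus each inequality in (8) holds with probability at most

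$$\left(\frac{ens^2}{\sigma^2\max\{a,b\}}\right)^{ab/2}\le\left(\frac{3s\sqrt m}{\sigma}\right)^{ab}.$$

The probability that (8) holds for some pair in the net is therefore at most

$$\left(\frac{36\,c_0^{3/4}\rho^{1/4}\sqrt m}{\sigma\tau}\right)^{mab}=\tau^{6mab}\le\tau^{3n}.$$

There are at most $n^2/2\le\tau^{-2n}/2$ choices of $(a,b)$. Adding all the failure probabilities gives at most $\tau^n$. □

## 5 Conditioning for perturbed families

We can now state the main result. The family in it may be infinite, and its other members may depend on the noise.

**Theorem 1** *Let $A_1,\dots,A_m$ be given by (2), let $\ell=\ell(m)$, and let $0<\tau\le1/2$. With probability at least $1-\tau^n$, the following statements hold for all compact families $\mathcal A$ containing $A_1,\dots,A_m$.*

*(a) Every Lyapunov matrix for $\mathcal A$ satisfies $\kappa(P)\le n^C(\sigma\tau)^{-C\ell}$.*

*(b) If $\Gamma(\mathcal A)$ is finite, then $\Gamma(\mathcal A)\le\big(n/(\sigma\tau)\big)^{C\ell}$.*

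PROOF. If $m>n$, keep only $n$ of the matrices, which does not change $\ell$. Apply Lemmas 4 and 3. By (4), the factor $m^{36\ell}$ and all constants raised to the power $\ell$ are bounded by fixed powers of $n$. □

Taking $\tau=1/2$ in (a) and using (4) again, we obtain $\kappa(P)\le n^C\sigma^{-C\ell}$ with probability at least $1-2^{-n}$. Part (b) applies even if the system has no quadratic common Lyapunov function.

**Remark 1** The exponents are small when $m$ is much larger than $n$. For $m>2n$, repeat the proof of Lemma 4 with $a=b=1$ and $M=5$. The probability of (8) somewhere in the net is then at most $(c_0/\rho)^{2n}(20\rho\sqrt{en}/\sigma)^m$. Choosing $\rho^{m-2n}=(\sigma/(40c_0\sqrt{en}))^m$ and applying Lemma 2(a) with $i=1$, $j=n$, we find that

$$\kappa(P)\le(Cn/\sigma^2)^{m/(m-2n)}$$

with probability at least $1-2^{-m}-me^{-2n}$.

The factor $\ell$ in Theorem 1 is necessary, whatever the distribution of the perturbations.

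**Theorem 2** *Let $m\ge2$ and $0<\delta\le1/16$, and let $\Delta_1,\dots,\Delta_m$ be any real matrices of norm at most $\delta$. There is a matrix $B$ with $\|B\|\le3/2$ such that the family*

$$\mathcal A=\{-I+\Delta_1,\dots,-I+\Delta_m,\,B\}$$

*has a Lyapunov matrix with rate $4\delta$, while each of its Lyapunov matrices satisfies*

$$\kappa(P)\ge\Gamma(\mathcal A)^2\ge\tfrac19(12\delta)^{-\ell(m)}.$$

PROOF. Put $\beta:=4\delta$ and $d:=\lceil\log n/\log(m+1)\rceil$. Since $m+1\le m^2$, we have $2d\ge\ell(m)$. Starting from any line $V_0$, choose subspaces $V_0\subset V_1\subset\dots\subset V_d=\mathbb R^n$ such that, for $j<d$,

$$\dim V_j=(m+1)^j,\qquad \Delta_iV_j\subset V_{j+1}\quad\forall i.$$

Let $H_0:=V_0$, and let $H_j$ be the orthogonal complement of $V_{j-1}$ in $V_j$. All these subspaces are nonzero. Let $W$ act on $H_j$ as multiplication by $\beta^{-j}$.

The matrix $\Delta_i$ is the sum over $k\le1$ of its block diagonals $\sum_j\Pi_{H_{j+k}}\Delta_i\Pi_{H_j}$, each of norm at most $\delta$. Conjugation by $W$ multiplies the $k$th diagonal by $\beta^{-k}$. Hence

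$$\|W\Delta_iW^{-1}\|\le\frac{\delta}{\beta(1-\beta)}\le\frac13.$$

Choose unit vectors $u_j\in H_j$ and define

$$J:=\sum_{j=1}^du_{j-1}u_j^T,\qquad B:=-2\beta I+J.$$

Then $WBW^{-1}=-2\beta I+\beta J$. It follows that $W^2$ is a Lyapunov matrix for $\mathcal A$ with rate $\beta$. On the other hand,

$$\Gamma(\mathcal A)\ge u_0^T\Big(\int_0^\infty\beta e^{-\beta t}e^{tB}\,dt\Big)u_d=\beta\,u_0^T(3\beta I-J)^{-1}u_d=\tfrac13(3\beta)^{-d},$$

which proves the claim. □

For Gaussian perturbations with $\sigma\le1/64$, Theorem 2 applies with $\delta=4\sigma$ with probability at least $1-me^{-2n}$. If $B$ is omitted, $W^2$ remains a Lyapunov matrix. So the order of the exponent in Theorem 1(a) is also optimal for families consisting of perturbed matrices only.

## 6 Probabilistic bound on the number of steps

Lemma 1 and Theorem 1 bound the number of correction steps for any compact family that contains the perturbed matrices and has a known positive rate. If all the matrices are perturbed, the rate need not be known, because it is unlikely to be positive and very small. The proof of this fact resembles the isolation arguments of [2]. We use Helly's theorem to keep the dependence on the number of matrices logarithmic.

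**Lemma 5** *Let $\mathcal A=\{A_1,\dots,A_N\}$ be given by (2) with $m=N$, and let $0<p\le1/2$. Put*

$$R:=\sqrt{2\log(4N/p)},\qquad\varepsilon:=\frac{\sigma p}{11n^3R}.$$

*Then $\operatorname{Prob}\{0<\lambda^*(\mathcal A)\le\varepsilon\}\le p$.*

PROOF. Let $\nu:=\min\{N,n(n+1)/2\}$. For a set $S$ of $\nu$ indices, let $\lambda_S:=\lambda^*(\{A_i:i\in S\})$. This is a lower semicontinuous, hence measurable, function of the data. For fixed $\lambda$ and $A$, the positive definite solutions of (1) with unit trace form a convex set in an affine space of dimension $n(n+1)/2-1$. Helly's theorem therefore gives

$$\lambda^*(\mathcal A)=\min_S\lambda_S.$$

Fix an ordering of the sets $S$, and call the first minimizer the *leading set*.

Suppose that $S$ is leading, and add $sI$, where $s\ge0$, to each $A_i$ with $i\in S$. Then $\lambda_S$ decreases by exactly $s$, and every other $\lambda_{S'}$ decreases by at most $s$. Thus $S$ remains leading, and $\lambda^*$ decreases by exactly $s$.

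The variables $\gamma_i:=\operatorname{tr}G_i$ are independent standard Gaussians, independent of the traceless parts of the $G_i$. Adding $sI$ to $A_i$ amounts to adding $ns/\sigma$ to $\gamma_i$. Let $E_S$ be the event that $S$ is leading, $0<\lambda^*\le\varepsilon$, and $\max_i|\gamma_i|\le R$. Put $j_0:=\lceil10/p\rceil\le11/p$. For $0\le j<j_0$, let $E_{S,j}$ be the translate of $E_S$ under the above operation with $s=j\varepsilon$.

The events $E_{S,j}$ are pairwise disjoint, since the leading set determines $S$ and the value of $\lambda^*$ determines $j$. Each translation changes $\nu$ of the variables $\gamma_i$ by an amount $u\le1/(\nu R)$. On $E_S$ it therefore multiplies the Gaussian density by at least

$$e^{-\nu Ru-\nu u^2/2}\ge e^{-3/2}>1/5.$$

Consequently $\sum_S\operatorname{Prob}(E_S)\le5/j_0\le p/2$. Finally, the probability that some $|\gamma_i|$ exceeds $R$ is at most $2Ne^{-R^2/2}=p/2$. □

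**Theorem 3** *There is an absolute constant $C$ with the following property. Let $A_1,\dots,A_N$ be given by (2) with $m=N$, let $0<p\le1/2$, and let*

$$T\ge(n/p)^C\sigma^{-C\ell(N)}\log^2N. \tag{9}$$

*Then with probability at least $1-p$ the test with budget $T$ is correct: it finds a quadratic common Lyapunov function for $A_1,\dots,A_N$ if one exists, and answers "no" otherwise.*

PROOF. We exclude three events, each of probability at most $p/3$.

First, apply Theorem 1 with $\tau:=\min\{1/2,(p/3)^{1/n}\}$. Since $\tau^{-\ell(N)}\le3n^2/p$, every Lyapunov matrix satisfies $\kappa(P)\le(n/p)^C\sigma^{-C\ell(N)}$.

Second, by (3), all the norms $\|A_i\|$ are at most $M:=3+\sqrt{\log(3N/p)}$.

Third, by Lemma 5 with $p/3$ in place of $p$, either $\lambda^*\le0$ or there is a Lyapunov matrix with rate

$$\lambda=\frac{\sigma p}{33n^3\sqrt{2\log(12N/p)}}.$$

In the former case the test correctly answers "no". In the latter case the bound of Lemma 1 does not exceed the right-hand side of (9) when $C$ is large enough, so the test answers "yes". □

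## 7 Extension: deterministic bounds for robustly stable families

We now return to unperturbed data. If $P$ is a Lyapunov matrix with rate $\lambda>0$, then it retains a positive rate under all perturbations of norm less than $\lambda/\sqrt{\kappa(P)}$. The next theorem is a converse of this elementary fact. It relates the conditioning to the distance to infeasibility in the sense of [15], measured here in the space of system matrices. Each matrix receives a single constant perturbation, and each perturbed family may have its own Lyapunov function.

**Theorem 4** *Let $N\ge2$, $\ell=\ell(N)$ and $0<\delta\le1$, and let $A_1,\dots,A_N$ be real matrices of norm at most one. Consider all families $\{A_1+\Delta_1,\dots,A_N+\Delta_N\}$ with real $\Delta_i$ of norm at most $\delta$.*

*(a) If each of them has a quadratic common Lyapunov function, then $A_1,\dots,A_N$ have a Lyapunov matrix with rate $\delta/4$ and $\kappa(P)\le n^C\delta^{-C\ell}$.*

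*(b) If each of them has finite overshoot, then every transition matrix of $A_1,\dots,A_N$ of duration $t$ has norm at most $(n/\delta)^{C\ell}e^{-\delta t/4}$.*

PROOF. We surround the given family by an analytic disc of families, most of whose boundary consists of real expanding families. We then pass from the boundary to the center.

Put $\eta:=\delta/24$. The map $w\mapsto w+1/w$ takes the punctured unit disc conformally onto $\mathbb C\setminus[-2,2]$. Hence the equation

$$\varphi(w)+\frac1{\varphi(w)}=\frac1\eta\Big(w+\frac1w\Big)$$

defines an analytic map $\varphi$ of the unit disc into itself, with $\varphi(0)=0$. On the arcs where $|\cos\theta|>\eta$, the boundary values $\varphi(e^{i\theta})$ are real and continuous, and $\eta/2\le|\varphi(e^{i\theta})|\le1$. The remaining arcs have normalized length $(2/\pi)\arcsin\eta\le\eta$.

Let $m:=\min\{N,n\}$. Take $G_1,\dots,G_m$ as in (2), set $G_i:=0$ for $i>m$, and define

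$$A_i(z):=A_i+\frac\delta2I+\frac{\delta z}{12}G_i.$$

For real $z$ with $\eta/2\le|z|\le1$, the matrices $A_1(z)/2,\dots,A_m(z)/2$ have the form (2) with $\sigma=\eta|z|\ge\eta^2/2$. Let $\rho$ be given by (7) with $\sigma=\eta^2/2$ and $\tau=\eta$. By Lemma 4, for each such $z$ these matrices fail to be $\rho$-expanding with probability at most $\eta$.

Let $E$ be the open set of angles $\theta$ such that $|\cos\theta|>\eta$ and the matrices $A_i(\varphi(e^{i\theta}))$, $i\le m$, are $\rho$-expanding. By Fubini's theorem and Markov's inequality, with probability at least $1/2$ the complement of $E$ has normalized length at most $3\eta$. By (3), all $\|G_i\|\le6$ with probability greater than $3/4$. We fix matrices $G_i$ with both properties. Then, for $|z|\le1$,

$$\|A_i(z)-A_i\|\le\delta,\qquad\|A_i(z)\|\le2. \tag{10}$$

In particular, the hypothesis of the theorem applies at every $\theta\in E$.

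Let $\chi$ equal $0$ on $E$ and $2$ elsewhere. Let $\psi$ be the analytic function in the disc whose real part is the Poisson integral of $\chi$, with $\psi(0)$ real. Then $\psi(0)\le6\eta=\delta/4$. For $t\ge0$, the function $e^{-t\psi}$ is bounded and has boundary modulus $e^{-t\chi}$ almost everywhere.

We prove (b) first. Fix a switching sequence of duration $t$, and let $\Phi(z)$ be the corresponding transition matrix of the family $\{A_i(z)\}$. The function $e^{-t\psi(w)}\Phi(\varphi(w))$ is bounded and analytic. By Lemma 3, its boundary norm is at most $K_1:=n^{5\ell}(7/\rho)^{18\ell}$ almost everywhere on $E$. By (10), it is at most $1$ almost everywhere off $E$. The maximum principle gives $\|\Phi(0)\|\le K_1e^{\delta t/4}$. The transition matrix of the original family is $e^{-\delta t/2}\Phi(0)$, and $K_1\le(n/\delta)^{C\ell}$. This proves (b).

For (a), put $K:=(3/\rho)^{18\ell}$, which is at most $n^C\delta^{-C\ell}$ by (4). For $\theta\in E$, the hypothesis and Lemma 3 provide a Lyapunov matrix $P(\theta)$ with positive rate for the family $\{A_i(\varphi(e^{i\theta}))\}$, normalized so that $I\le P(\theta)\le KI$. Each such matrix also works for nearby angles, so $P(\theta)$ can be chosen measurably, with countably many values. Off $E$, set $P(\theta):=I$.

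Following the complex interpolation method of [6], define for $x\in\mathbb C^n$

$$q(x):=\inf\Big\{\frac1{2\pi}\int_0^{2\pi}F(e^{i\theta})^*P(\theta)F(e^{i\theta})\,d\theta\ :\ F\in H^2,\ F(0)=x\Big\},$$

where $H^2$ is the Hardy space of $\mathbb C^n$-valued functions on the disc. This is the square of a quotient norm of a Hilbert space, so it is a Hermitian form. The mean value inequality gives $q(x)\ge|x|^2$, and the choice $F\equiv x$ gives $q(x)\le K|x|^2$.

Replacing $F$ by $e^{-t\psi}e^{tA_i(\varphi)}F$ does not increase the integrand almost anywhere. On $E$ this follows from the choice of $P(\theta)$, and off $E$ it follows from (10). Evaluating at $w=0$, we obtain

$$q(e^{tA_i}x)\le e^{2t\psi(0)-\delta t}q(x)\le e^{-\delta t/2}q(x).$$

On $\mathbb R^n$ we have $q(x)=x^TPx$ for a real symmetric matrix $P$ with $I\le P\le KI$. Differentiating the last inequality at $t=0$ shows that $P$ has rate $\delta/4$. □

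Combining Theorem 4(a) with Lemma 1, we obtain a stopping rule that requires no randomness.

**Corollary 1** *There is an absolute constant $C$ with the following property. Let $N\ge2$, $\|A_i\|\le1$ for all $i$, $0<\delta\le1$, and $T\ge n^C\delta^{-C\ell(N)}$. Then either the test with budget $T$ finds a quadratic common Lyapunov function for $A_1,\dots,A_N$, or there are real matrices $\Delta_i$ of norm at most $\delta$ such that $A_1+\Delta_1,\dots,A_N+\Delta_N$ have none.*

## 8 Concluding remarks

We showed that very ill-conditioned common Lyapunov functions do not survive small random perturbations of the system matrices. This gave a bound on the number of gradient steps in terms of the size and accuracy of the data, and hence an existence test. For arbitrary data, a negative answer from the test shows that the family is close to one with no quadratic common Lyapunov function. The constants were not optimized, and the resulting budgets are too large to be used literally.

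The bounds are polynomial in $n$ and $1/\sigma$ for families whose size is at least a fixed power of $n$. For a bounded number of matrices and noise of size $1/n$ they are only quasi-polynomial. Theorem 2 shows that this cannot be avoided in a statement about all Lyapunov matrices. However, its lower bound for the best Lyapunov matrix uses an additional subsystem chosen after the perturbation. We have not determined whether $\ell(N)$ can be replaced by a constant in Theorems 3 and 4. Our perturbations also act on all entries of the matrices, and the case of noise that preserves a pattern of zeros remains open.
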